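\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}

\title{Behavioral Equivalence of Acyclic Game Structures:\\
A Short Proof and Two Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Liu's \cite{liu} characterization of behavioral equivalence among
finite extensive game structures with perfect recall and an unambiguous
ordering of information sets. Two counterexamples show that the theorem is
false as stated. We give a short, self-contained proof of a corrected version:
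two structures whose orderings of information sets are \emph{acyclic} are
behaviorally equivalent if and only if they are connected by Coalescings,
non-crossing Interchange/Simultanizing transformations, and their inverses.
Acyclicity of only one of the two is not enough. The further claim that
equivalent structures have a common unambiguously ordered compactification
fails even for acyclic structures. We prove it when a single linear order of
the information sets is compatible with both.
\end{abstract}

\section{Introduction}

One strategic situation can usually be drawn as several game trees. They differ
in who is shown as moving first and in whether consecutive decisions of a player
are merged. The choice matters for any form of reasoning that treats the past
and the future differently. Perea's \cite{perea} backward dominance procedure,
for instance, is formulated for structures with an \emph{unambiguous ordering}
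of information sets (UO), meaning that no two information sets precede each
other. It is natural to ask whether one can pass between equivalent
representations without ever losing this property.

Liu \cite{liu} studies the question with two transformations. A
\emph{Coalescing} merges two decisions of one player. An
\emph{Interchange/Simultanizing} (IS) makes a decision simultaneous with an
earlier one, and it is \emph{non-crossing} when it preserves UO. Theorem~1 of
\cite{liu} asserts that, for structures $G,G'$ satisfying UO, the following are
equivalent, with structures taken up to isomorphism.
\begin{itemize}
\item[(a)] $G$ and $G'$ are behaviorally equivalent.
\item[(b)] Coalescings and non-crossing ISs take $G$ and $G'$ to a common UO
structure that admits no further UO-preserving Coalescing or IS.
\item[(c)] Coalescings and non-crossing ISs take $G$ and $G'$ to a common UO
structure.
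\item[(d)] $G$ and $G'$ are connected by Coalescings, non-crossing ISs, and
their inverses, the inverses being allowed only when they lead to UO structures.
\end{itemize}

Our aim was a simpler proof of this theorem. It cannot be proved at full
strength: Theorem~\ref{thm:false} below shows that (a) implies none of (b), (c)
and (d). There are two separate obstacles. First, UO forbids cycles of two
information sets but allows longer ones, and these can block every
transformation. This defeats (d). Second, two ISs may each preserve UO while
committing the structure to opposite orderings. This defeats (b) and (c), even
when there are no cycles.

Theorem~\ref{thm:main} recovers the characterization (a)$\Leftrightarrow$(d)
when both structures are \emph{acyclic}, a condition met by all von Neumann
structures. It needs only the simplest kind of IS, and all intermediate
structures are acyclic too. The proof has two steps. Once no Coalescing is left,
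each player's decisions can be read off the normal form as connected components
of a graph. Only their timing then remains, and we pass from one timing to
another by exchanging neighbors in a list. The proof in \cite{liu} combines the
theorem of Battigalli, Leonetti and Maccheroni \cite{blm}, Newman's lemma, and a
case analysis of pairs of transformations. We use none of these.
Proposition~\ref{prop:common} recovers (b) and (c) for equivalent structures
that admit a common timing.

\subsection{The literature on game equivalence}

Describing equivalence by elementary transformations goes back to Thompson
\cite{thompson}. Elmes and Reny \cite{er} show how to keep perfect recall along
the way, and Bonanno \cite{bonanno} characterizes the equivalence generated by
interchange alone. The closest work besides \cite{liu} is \cite{blm}, which
characterizes behavioral equivalence by Coalescing and IS with no constraint on
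orderings. The model and the two transformations come from there, as does the
plan of recovering a reduced structure from its normal form. Our
counterexamples do not affect that theorem, and Section~\ref{sec:blm} reproves
it.

The tools we use are familiar elsewhere. For games without simultaneous moves,
acyclicity is the exact timeability of Jakobsen, S{\o}rensen and Conitzer
\cite{jsc}. Alternating between the components of a graph and those of its
complement is the standard decomposition of cographs \cite{cls}; Gurvich
\cite{gurvich} uses decompositions of this kind for normal forms of games with
perfect information. Sorting by adjacent exchanges is the usual way to connect
linear extensions of a poset or basic words of an antimatroid; see \cite{kls}
for the latter notion.

\smallskip
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:char} proves the
characterization for acyclic structures, and Section~\ref{sec:false} gives the
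counterexamples. Section~\ref{sec:dis} discusses common compactifications. The
monotonicity results of \cite{liu} are not considered here.

\section{Preliminaries}\label{sec:pre}

\subsection{Extensive game structures}

A \emph{structure} has a finite set of players and a finite tree of
\emph{histories}, which are sequences of action profiles. At each non-terminal
history one or more players are \emph{active}. The histories at which $i$ is
active are partitioned into \emph{information sets}, forming the collection
$\bH_i$. Information sets of different players count as different. Each
information set $\bh$ has a set $F(\bh)$ of at least two actions, and these sets
are pairwise disjoint. The immediate successors of a history correspond to all
ways of choosing one action for each active player. There are no chance moves.
We assume \emph{perfect recall}: all histories in an information set of $i$
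contain the same actions of $i$.

A structure is specified by its terminal histories (\emph{terminals}) and by the
grouping of actions into information sets and players. An \emph{isomorphism} is
a renaming of actions that respects these data. Let $Z$ be the set of terminals,
$Z(h)$ the set of those extending the history $h$, and $Z(a)$ the set of those
containing the action $a$. A terminal \emph{meets} $\bh$ iff it belongs to
$Z(\bh):=\bigcup_{a\in F(\bh)}Z(a)$.

By perfect recall, no terminal meets an information set twice, and each
$\bh\in\bH_i$ is either a first information set of $i$ or comes directly after a
unique action of $i$. Moreover, for an action $a$ and an information set $\bh$
of the same player,
\begin{equation}\label{eq:recall}
a \text{ is taken before } \bh \text{ on some terminal}
\quad\Longleftrightarrow\quad Z(\bh)\subseteq Z(a).
\end{equation}
The forward implication is perfect recall. For the converse, if $a$ were taken
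at or after $\bh$, then $Z(a)$ would lie inside $Z(b)$ for a single
$b\in F(\bh)$, which is a proper subset of $Z(\bh)$.

\subsection{Unambiguous and acyclic orderings}

We say that $\bg$ \emph{precedes} $\bh$, and write $\bg<\bh$, iff some history
in $\bg$ is a proper prefix of some history in $\bh$. This relation need not be
transitive. A structure satisfies \emph{UO} iff $\bg<\bh$ and $\bh<\bg$ never
both hold. It is \emph{acyclic} iff $<$ has no cycle of any length.

A \emph{schedule} is a strict linear order $\lhd$ on the information sets such
that $\bg<\bh$ implies $\bg\lhd\bh$. Being active at the same history places no
constraint on a schedule. A structure is acyclic if and only if it has a
schedule. For example, in a von Neumann structure the histories of each
information set have equal length, and sorting by that length gives a schedule.

\subsection{Behavioral equivalence}

A \emph{plan} of player $i$ is a set $s_i$ of her actions that contains exactly
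one action at each of her information sets not ruled out by her own earlier
choices, and none elsewhere. For a profile $s$ of plans, $\zeta(s)$ is the
unique terminal all of whose actions belong to these plans. Two structures with
the same players are \emph{behaviorally equivalent} iff there are bijections
between their plans, player by player, and between their terminals, that commute
with $\zeta$. In that case we identify their terminals.

The \emph{move} of $\bh\in\bH_i$ is the pair
$\bigl(i,\{Z(a):a\in F(\bh)\}\bigr)$. It records what is decided at $\bh$ but
not when. By \eqref{eq:recall}, different information sets of one player have
different sets $Z(\bh)$, and so different moves. If two structures have the same
moves, we identify their information sets and actions accordingly. Each terminal
then contains the same actions in both, and by \eqref{eq:recall} the plans are
the same. Hence \emph{structures with the same moves are behaviorally
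equivalent}.

\section{Characterizing Acyclic Structures by Transformations}\label{sec:char}

We describe the transformations of \cite{blm,liu} by their effect on terminals.
Each one relocates an action within some terminals, and any profile left empty
is deleted. Every terminal is identified with its image.

\subsection{Coalescing}

A \emph{Coalescing opportunity} consists of $\bh,\bh'\in\bH_i$ and $a\in F(\bh)$
with $Z(a)=Z(\bh')$. In each terminal containing $a$, the Coalescing removes the
action taken at $\bh'$ from its place and substitutes it for $a$. Thus $\bh'$
disappears, and its actions replace $a$ in $F(\bh)$.

\begin{lemma}\label{lem:coal}
\textbf{(Invariance under Coalescing)} A Coalescing preserves behavioral
equivalence. A schedule, restricted to the surviving information sets, remains a
schedule.
\end{lemma}

\begin{proof}
By \eqref{eq:recall}, $\bh'$ comes directly after $a$, so a plan contains $a$ if
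and only if it contains an action at $\bh'$. Deleting $a$ is therefore a
bijection from old plans to new plans, and it commutes with $\zeta$. Along every
terminal, the surviving information sets keep their relative positions.
\end{proof}

\subsection{Interchange/Simultanizing}

An \emph{IS opportunity} consists of a history $h$ and an information set $\bg$
whose owner is inactive at $h$, such that every terminal in $Z(h)$ meets $\bg$
after $h$. Let $\bd$ be the set of histories of $\bg$ that extend $h$. In each
terminal in $Z(h)$, the IS removes the action taken at $\bg$ from its place and
adds it to the profile played at $h$.

Liu explains \emph{non-crossing} as the requirement that $\bd$ not overtake an
information set which still precedes another part of $\bg$. For an IS applied to
a UO structure, this says exactly that UO is preserved, and we use the term in
this sense. The formal condition printed in \cite[Section~3.2]{liu} is
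different:
\begin{itemize}
\item[$(*)$] no information set both precedes or contains a history of $\bd$ and
follows a history of $\bg\setminus\bd$.
\end{itemize}
We check that Theorems~\ref{thm:main} and~\ref{thm:false} hold under either
definition.

Call an IS \emph{elementary} iff $\bd$ is the set of immediate successors of $h$
and nobody but the owner of $\bg$ is active at them. It simply fuses two
consecutive stages of play.

\begin{lemma}\label{lem:is}
\textbf{(Invariance under IS)} An IS preserves the moves, and hence behavioral
equivalence. An elementary IS preserves every schedule. In a UO structure it is
non-crossing and satisfies $(*)$.
\end{lemma}

\begin{proof}
An IS does not change which actions a terminal contains. An elementary IS
creates no new instance of $<$, so it preserves schedules and UO. If $\be$
violated $(*)$, then $\bg<\be$, and either $\be<\bg$ or $\be=\bg$. The first
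contradicts UO and the second contradicts perfect recall.
\end{proof}

\subsection{Characterization}

\begin{theorem}\label{thm:main}
\textbf{(Behavioral equivalence of acyclic structures)} For acyclic structures
$G$ and $G'$, statements \textup{(a)} and \textup{(d)} are equivalent to each
other and to the following.
\begin{itemize}
\item[\textup{(e)}] Up to isomorphism, $G$ and $G'$ are connected by
Coalescings, elementary ISs, and their inverses, through acyclic structures
only.
\end{itemize}
\end{theorem}

The proof rests on three lemmas. The first recovers the moves and needs no
assumption on the ordering.

\begin{lemma}\label{lem:moves}
\textbf{(The normal form determines the moves)} Behaviorally equivalent
structures without Coalescing opportunities have the same moves.
\end{lemma}

\begin{proof}
Fix a player $i$. A plan $s_i$ \emph{allows} $z$ iff $z=\zeta(s_i,s_{-i})$ for
some $s_{-i}$, that is, iff $s_i$ contains all of $i$'s actions in $z$. Let $K$
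be the graph on $Z$ joining two terminals iff no plan of $i$ allows both. It is
the same graph for the two structures, so it suffices to recover $i$'s moves
from $K$. Two terminals are adjacent exactly when they contain different actions
at some information set of $i$, since otherwise $i$'s actions in the two extend
to a plan.

Let $X=Z$ and let $\bg_1,\dots,\bg_k$ be the first information sets of $i$; or
let $X=Z(a)$ for an action $a$ of $i$, and let $\bg_1,\dots,\bg_k$ be her
information sets directly after $a$. The sets $Z(\bg_j)$ are disjoint subsets of
$X$. An information set of $i$ at which two terminals of $X$ differ must equal
or follow some $\bg_j$, so every edge within $X$ lies within some $Z(\bg_j)$.
Each $Z(\bg_j)$ is connected, because terminals with different actions at
$\bg_j$ are adjacent. Therefore:
\begin{itemize}
\item[(i)] the sets $Z(\bg_j)$ are the components of $K$ on $X$ that have more
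than one vertex.
\end{itemize}
When $X=Z(a)$, no $Z(\bg_j)$ equals $X$, as there is no Coalescing opportunity.
So $K$ on $Z(a)$ is a single vertex or is disconnected. In both cases the
complement $\overline K$ is connected on $Z(a)$. Since $\overline K$ has no edge
between different actions at one information set, for each $\bg\in\bH_i$:
\begin{itemize}
\item[(ii)] the sets $Z(a)$, $a\in F(\bg)$, are the components of $\overline K$
on $Z(\bg)$.
\end{itemize}
Starting from $X=Z$ and applying (i) and (ii) alternately yields all of $i$'s
moves.
\end{proof}

A structure is \emph{sequential} iff exactly one player is active at each
non-terminal history. In a sequential structure with schedule $\lhd$, each
terminal is just the list of its actions in the order given by $\lhd$. Such a
structure is thus determined by its moves and its schedule.

\begin{lemma}\label{lem:seq}
\textbf{(Sequential form)} A structure with schedule $\lhd$ can be made
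sequential by inverse elementary ISs that keep $\lhd$ a schedule.
\end{lemma}

\begin{proof}
If several information sets are active at $h$, split the stage at $h$ in two,
letting the $\lhd$-last of them act alone just after the others. Each player's
own sequence of actions is unchanged, so perfect recall is kept. This is an
inverse elementary IS, and the new instances of $<$ agree with $\lhd$. It
increases the total length of the terminals, which is bounded, so repetition
ends in a sequential structure.
\end{proof}

\begin{lemma}\label{lem:sort}
\textbf{(Changing the schedule)} Acyclic structures $G,G'$ with the same moves
are connected by elementary ISs and their inverses through acyclic structures.
\end{lemma}

\begin{proof}
Take schedules $\lhd$ of $G$ and $\lhd'$ of $G'$, and use induction on the
number of pairs that they order differently. By Lemma~\ref{lem:seq} we may
assume that $G$ and $G'$ are sequential. If the schedules agree, then $G=G'$.
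Otherwise let $P$ be their longest common initial segment, let $\bg$ come next
after $P$ in $\lhd'$, and let $\bff$ come just before $\bg$ in $\lhd$. Then
$\bff\notin P$, so $\bg\lhd'\bff$.

Consider a history $h\in\bff$ of $G$ such that some terminal in $Z(h)$ meets
$\bg$. All terminals in $Z(h)$ contain the same actions from $P$, because $P$ is
scheduled before $\bff$. In $G'$ they all begin with the history $h'$ formed by
these actions. One of them meets $\bg$, which is next after $P$ in $\lhd'$, so
$h'\in\bg$. Hence \emph{all} of them meet $\bg$. In $G$ they do so immediately
after $\bff$, so $h$ and $\bg$ form an elementary IS opportunity.

Apply this IS at each such $h$; these histories have disjoint subtrees. The
result still has schedule $\lhd$, and in it $\bff$ does not precede $\bg$.
Exchanging the neighbors $\bff$ and $\bg$ in $\lhd$ therefore gives another
schedule of it, which disagrees with $\lhd'$ on one pair fewer. The induction
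hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(e): Apply Coalescings to $G$ and $G'$ as long as possible. Each
removes an information set, so this ends. By Lemma~\ref{lem:coal}, all the
structures obtained are acyclic and behaviorally equivalent. The final two have
the same moves by Lemma~\ref{lem:moves}, and Lemma~\ref{lem:sort} connects them.

(e)$\Rightarrow$(d): Acyclic structures satisfy UO, and elementary ISs are
non-crossing by Lemma~\ref{lem:is}.

(d)$\Rightarrow$(a): Lemmas~\ref{lem:coal} and~\ref{lem:is}.
\end{proof}

\section{Unambiguous Orderings Are Not Sufficient}\label{sec:false}

A UO structure is \emph{minimal with respect to UO} iff it admits no Coalescing
or IS that preserves UO.

\begin{theorem}\label{thm:false}
\textbf{(Failure of the original statement)}
\begin{enumerate}
\item There are behaviorally equivalent acyclic structures that are both minimal
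with respect to UO and for which \textup{(b)} and \textup{(c)} fail.
\item There are behaviorally equivalent UO structures, one of them acyclic, for
which \textup{(d)} fails.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Player 1 chooses $L$ or $R$. Player 2 observes this and chooses $A$ or $B$ after
$L$, and $C$ or $D$ after $R$. Player 3 has a single information set $\bff$ with
three actions, and player 4 has a single information set $\bg$ with two. Let $x$
range over $F(\bff)$ and $y$ over $F(\bg)$, with parentheses marking
simultaneous actions, and put
\begin{align*}
\mathcal L_0&=\{\,LA(x,y),\ LBx\,\}, &
\mathcal R_0&=\{\,RC(x,y),\ RDy\,\},\\
\mathcal L_1&=\{\,L(A,x)y,\ L(B,x)\,\}, &
\mathcal R_1&=\{\,R(C,y)x,\ R(D,y)\,\}.
\end{align*}
Let $G_{mn}$ have the terminals $\mathcal L_m\cup\mathcal R_n$. The four
structures have the same moves, so they are behaviorally equivalent. None has a
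Coalescing opportunity, since nobody acts twice on a terminal. Player 4 does not
act when $B$ is chosen, and player 3 does not act when $D$ is chosen. So the
only ISs are moving $\bff$ up to $L$, which turns $\mathcal L_0$ into
$\mathcal L_1$, and moving $\bg$ up to $R$, which turns $\mathcal R_0$ into
$\mathcal R_1$.

In $G_{10}$ we have $\bff<\bg$ but not $\bg<\bff$, and in $G_{01}$ the reverse.
Both are acyclic. They are not isomorphic, even if players may be renamed,
because $\bff$ and $\bg$ have different numbers of actions. The only
transformation available in either leads to $G_{11}$, which violates UO and has
no further opportunity. Thus $G_{10}$ and $G_{01}$ are minimal with respect to
UO, and no Coalescings and ISs of any kind take them to a common UO structure.
\end{proof}

Both ISs out of $G_{00}$ preserve UO and satisfy $(*)$. The example therefore
also refutes the weak confluence and uniqueness statements in Lemmas~5 and~6 of
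\cite{liu}.

\begin{proof}[Proof of part 2]
There are seven players indexed by $k\in\mathbb Z/7\mathbb Z$ and seven further
players, the \emph{gatekeepers}. Everyone has one information set with two
actions; that of player $k$ is $\bh_k$. The gatekeepers act in turn, and
gatekeeper $k$ either opens branch $k$ or passes. If all pass, the game ends. In
branch $k$ of $G$,
\begin{center}
player $k$ acts, then players $k+1$, $k+2$, $k+4$ act simultaneously,
\end{center}
and the game ends. In $G'$, the four players of each branch act simultaneously.

The two structures have the same moves, so they are behaviorally equivalent, and
they are not isomorphic. Clearly $G'$ is acyclic. In $G$ the gatekeepers are
linearly ordered and follow no $\bh_k$, while
\[
\bh_j<\bh_k \quad\Longleftrightarrow\quad k-j\in\{1,2,4\}.
\]
The negatives of $1,2,4$ are $6,5,3$, so $G$ satisfies UO. The three players who
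act simultaneously in branch $k$ form a cycle
\begin{equation}\label{eq:cycle}
\bh_{k+1}<\bh_{k+2}<\bh_{k+4}<\bh_{k+1},
\end{equation}
whose three relations arise in branches $k+1$, $k+2$ and $k+4$.

We show that no step of the kind allowed in (d) can be taken from $G$. There is
no Coalescing, since each player has one information set. There is no inverse
Coalescing, since a Coalescing produces an information set with at least three
actions.

There is no IS opportunity at a gatekeeper's history: opening the branch avoids
all later gatekeepers, and passing to the end avoids every $\bh_k$. So an IS
must move one member of a cycle \eqref{eq:cycle} to the start of branch $k$,
ahead of the other two. An inverse IS must start at a history with several
active players, so it puts one member of such a cycle behind the other two,
again within branch $k$. Either way, one relation of \eqref{eq:cycle} is
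reversed in branch $k$ and persists in another branch. The result violates UO.

These ISs also violate $(*)$: if $\bh_j$ is moved, the next member of the cycle
contains $\bd$ and follows $\bh_j$ in branch $j$. Hence (d) fails under both
definitions.
\end{proof}

The implications (b)$\Leftrightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a) remain
valid for all UO structures. For (c)$\Rightarrow$(b), keep applying
UO-preserving transformations to the common structure. This ends, because a
Coalescing removes an information set, and an IS lowers the sum of the positions
of all actions in all terminals. Neither of the last two implications can be
reversed. The pair in part~2 satisfies (a) but not (d), and the pair in part~1
satisfies (d), by Theorem~\ref{thm:main}, but not (c).

\section{Discussion}\label{sec:dis}

\subsection{Common compactifications}

The structures $G_{10}$ and $G_{01}$ disagree about the order of $\bff$ and
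$\bg$. Statements (b) and (c) do hold when there is no such disagreement. To
compare schedules across equivalent structures, name each $\bh\in\bH_i$ by the
pair $(i,Z(\bh))$. Neither transformation changes the name of a surviving
information set. Here non-crossing means UO-preserving, as in
Section~\ref{sec:char}.

\begin{proposition}\label{prop:common}
\textbf{(A common schedule gives a common compactification)} Let $G$ and $G'$ be
behaviorally equivalent. If one linear order $\lhd$ on names is a schedule for
both, then \textup{(b)} and \textup{(c)} hold.
\end{proposition}

\begin{proof}
Coalesce both structures as far as possible. By Lemmas~\ref{lem:coal}
and~\ref{lem:moves}, they still have schedule $\lhd$ and now have the same
moves. Next apply ISs that keep $\lhd$ a schedule until none is left. These
preserve UO. We show by induction from the root that the two resulting trees
coincide.

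Let $h$ be a history of both. In each, $Z(h)$ is the set of terminals containing
all the actions in $h$. Let $\bg_1\lhd\bg_2\lhd\cdots$ list the information sets
that have no action in $h$ and are met by some terminal in $Z(h)$. The list is
the same for both trees. In either tree, an information set active at $h$
precedes every listed one that is not. So the active ones are
$\bg_1,\dots,\bg_r$ for some $r$, and $Z(h)\subseteq Z(\bg_j)$ for $j\le r$.

Suppose that also $Z(h)\subseteq Z(\bg_{r+1})$. By \eqref{eq:recall}, the owner
of $\bg_{r+1}$ is inactive at $h$, so an IS moves $\bg_{r+1}$ up to $h$. The
only relations it can create are $\bg_{r+1}<\bg_j$ with $j>r+1$, so it keeps the
schedule, a contradiction. Hence $r$ is the largest number such that
$Z(h)\subseteq Z(\bg_j)$ for all $j\le r$. It is the same in both trees, and so
are the successors of $h$. This proves (c), and (b) follows.
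\end{proof}

\subsection{Structures with arbitrary orderings}\label{sec:blm}

The same argument gives the theorem of \cite{blm} for all structures. Coalesce
as far as possible, and then apply ISs without restriction until none is left.
ISs preserve the moves, so they create no Coalescing opportunity. In a structure
with no opportunity of either kind, the moves are determined by the normal form
(Lemma~\ref{lem:moves}). The information sets active at $h$ are exactly those
$\bg$ that have no action in $h$ and satisfy $Z(h)\subseteq Z(\bg)$. This
determines the tree from the root down. Two structures are therefore
behaviorally equivalent if and only if unrestricted Coalescings and ISs take
them to the same such structure, up to isomorphism.

Thus the two structures in part~2 of Theorem~\ref{thm:false} can be connected,
but only by giving up UO on the way. We do not determine which pairs of UO
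structures satisfy (d) when at least one of them has a cycle.

\end{document}
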